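# Bounded Ratio Updates Stall Only at Deterministic Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded Ratio Reinforcement Learning (BRRL) maximizes the surrogate objective over likelihood ratios in $[1-\epsilon,1+\epsilon]$. This update is known to raise the return by $\epsilon B$ for some $B\ge0$, but the size of $B$ has been left open. We determine how small it can be. In every finite MDP, $B$ is at least $1/(2+\epsilon)$ times the distance from the current value function to the nearest value function of a deterministic policy. Between consecutive deterministic returns, the learning curve rises at least as fast as a logistic curve with factor $1+\epsilon$ per iteration. The constants do not depend on the horizon, the size of the MDP or coverage, and no update within the ratio constraints improves them. For finite horizons we prove a stronger bound, which is the exact worst case for every finitely supported return distribution. The guarantees extend to exact minimizers of the PPO loss. They fail for the group-median loss GBPO, which can freeze halfway between two deterministic returns. Centering at the group mean restores them.

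## 1 Introduction

Trust region methods such as TRPO [15] and PPO [16] improve a policy while keeping it close to its predecessor. Ao et al. [2] recently made the ratio constraint behind PPO explicit. Their BRRL problem has an analytic solution, which raises the probability of actions above the median action value and lowers the rest. Their algorithms, Bounded Policy Optimization (BPO) and its group-relative variant GBPO, fit a policy to this solution.

The central guarantee of [2] is that the solution gains $\epsilon B$ with $B\ge0$. However, $B$ averages over the states of the *new* policy. Over a long horizon, that policy may avoid every state where the old policy had much to gain. We therefore ask: *how small can $B$ be, and where can a bounded ratio update stall?*

Existing lower bounds on progress mostly compare with an optimal policy. They involve distribution mismatch coefficients or the probability of optimal actions [1, 9, 13], and policy gradient methods do have exponentially long plateaus [8, 10]. Slow progress near deterministic policies is well known [5, 7]. We need the converse: fast progress everywhere else.

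The closest results concern specially designed updates. Reweighting whole trajectories gains an amount proportional to the return variance [7]. In the literature on tampering attacks, Mahloujifar et al. [11] obtain a variance bound with stepwise ratios in $[1-\epsilon,1+\epsilon]$. For a binary outcome it multiplies the odds by $1+\epsilon$. With only the lower ratio bound, a probability $p$ can be raised to $p^{1-\epsilon}$ [12]. For a penalized token-level objective, Bai et al. [3] prove a length-free odds multiplier on deterministic trees with binary rewards. These results do not cover the BRRL solution, or transitions that the learner cannot control.

We allow stochastic transitions, cycles and arbitrary rewards. Our contributions are:

- We bound $B$ below by the distance to the nearest deterministic value function, with the optimal constant.
- We find the exact worst-case learning curve between deterministic returns, for any number of iterations.
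- We find the exact worst-case gain over finite horizons, for every finitely supported return distribution.
- We show that the PPO loss and the mean-advantage BPO loss inherit these bounds, whereas the GBPO loss does not.

## 2 Notation

**Markov decision process (MDP):** States and actions are finite, $\gamma\in(0,1)$, and $d_0$ is the initial distribution. A policy $\pi$ has value function $V_\pi$, return $\eta(\pi)=d_0^\top V_\pi$, transition matrix $P_\pi$ and unnormalized discounted visitation $d_\pi$. The letter $\sigma$ denotes a deterministic stationary policy, and we call $\eta(\sigma)$ a *deterministic return*.

An MDP is *acyclic* if its states can be ordered so that every transition moves forward, until a final absorbing state with zero reward. This covers finite horizons, and there we also allow $\gamma=1$. A *token tree* is an acyclic MDP with $\gamma=1$ whose states are the action prefixes, with a reward only at the end.

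**Advantages:** We write $Q$ and $A$ for the action values and advantages of the old policy $\pi_0$, and $x_\pm=\max\{\pm x,0\}$. Let $U_\pi[f](s)=\mathbb E_\pi[\sum_t\gamma^tf(s_t,a_t)\mid s_0=s]$. The performance difference lemma [9] states that
$$V_\pi-V_{\pi_0}=U_\pi[A].\tag{1}$$

**Bounded ratio updates:** Actions that $\pi_0$ never takes are deleted, so $\rho=\pi(a|s)/\pi_0(a|s)$ is defined. Fix $0<c_l<1<c_h$. An update is *feasible* if $c_l\le\rho\le c_h$ everywhere. A *BRRL solution* $\pi^*$ maximizes $\sum_a\pi(a|s)Q(s,a)$ over feasible updates at every state, with arbitrary tie-breaking. Set
$$\beta:=\min\{c_h,1/c_l\},\qquad \kappa:=\frac{\beta-1}{\beta+1}.$$
For the symmetric range $[1-\epsilon,1+\epsilon]$, we have $\beta=1+\epsilon$ and $B=(\eta(\pi^*)-\eta(\pi_0))/\epsilon$.

## 3 Overview of Contributions

We first describe the results for the symmetric range.

**The size of $B$:** Define the distance to deterministic values as
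$$\Delta(\pi_0):=\min_\sigma\ \mathbb E_{s\sim d_0}\big|V_\sigma(s)-V_{\pi_0}(s)\big|.$$
Every deterministic policy is a fixed point of BRRL, so the gain can vanish when $\Delta$ does. Theorem 4.1 shows that this is the only obstruction:
$$B\ge\frac{\Delta(\pi_0)}{2+\epsilon}.$$

**Learning curves are staircases:** Call $[u,v]$ a *gap* if $u<v$ and no deterministic return lies strictly between $u$ and $v$. Measure the position of a policy by
$$p(\pi):=\frac{\eta(\pi)-u}{v-u}.$$
Until the return leaves the gap, each update multiplies $p/(1-p)$ by at least $1+\epsilon$ (Theorem 4.3). For example, in a deterministic episodic game with a fixed start and integer scores, the mean score can stall only near an integer.

**Finite horizons:** Without cycles, one update moves $p$ to at least $\min\{1-(1-p)^{1+\epsilon},\,p^{1-\epsilon}\}$. Knowing the entire return distribution of $\pi_0$ gives no better guarantee (Theorem 4.4).

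**Practical losses:** With binary rewards, the majority of a group is tied with its median. GBPO gives these responses the target ratio $1$, and their absolute errors can hold the policy exactly in place (Theorem 4.6).

## 4 Method

Our lower bounds use one property of the update. We call $\pi$ *saturated* if every state has a threshold $\mu(s)$ such that
$$\rho\ge c_h\ \text{ when }Q(s,a)>\mu(s),\qquad \rho\le c_l\ \text{ when }Q(s,a)<\mu(s).\tag{2}$$
Every BRRL solution is saturated (Lemma A.1). A saturated update need not be feasible, which will let us include PPO.

### 4.1 Improvement Guarantee for General MDPs

**Theorem 4.1 (Distance to deterministic values).** *For every $\pi_0$ there is a deterministic policy $\sigma$ such that every saturated update satisfies*
$$V_\pi(s)-V_{\pi_0}(s)\ \ge\ \kappa\,\big|V_\sigma(s)-V_{\pi_0}(s)\big|\qquad\text{for all }s.$$
*In particular, $\eta(\pi)-\eta(\pi_0)\ge\kappa\Delta(\pi_0)$. For any larger constant, there is an instance in which no feasible update achieves this gain.*

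The proof is in Appendix A.2. Intuitively, the new policy collects at least $\beta$ times as much positive advantage as negative advantage in every state. This gain–loss ratio, a notion from asset pricing [4], survives any change in the state distribution.

Summing along a run $\pi_0,\pi_1,\dots$ gives
$$\sum_{k\ge0}\Delta(\pi_k)\le\frac{\max_\pi\eta(\pi)-\eta(\pi_0)}{\kappa}.$$
Thus, however slow a run is, only a bounded number of its iterates lie at a given distance from the deterministic value functions.

The bound extends to the regularized solution and to parameterized policies.

**Corollary 4.2 (Regularization and approximation error).**

*(a) Let $\gamma<1$. Consider the regularized solution of [2, Theorem 4.1], namely $\rho=1+\epsilon\tanh((Q-\mu)/2\lambda)$ with $\mu(s)$ chosen to normalize the policy. Its gain $\epsilon B$ satisfies*
$$\Delta(\pi_0)\le(2+\epsilon)B+\sqrt{8\lambda B/(1-\gamma)}.$$

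*(b) For any policy $\pi_\theta$, let $D^{ATV}(s)=\sum_a|\pi_\theta(a|s)-\pi^*(a|s)|\,|A(s,a)|$ be its BPO divergence from a BRRL solution. Then*
$$\eta(\pi_\theta)-\eta(\pi_0)\ge\kappa\Delta(\pi_0)-(1+\kappa)\sum_sd_{\pi_\theta}(s)D^{ATV}(s).$$

Appendix A.3 gives the proof and shows that the square-root term is tight up to a factor of two.

### 4.2 Alternative Perspective: Crossing a Gap

We next follow the return over several iterations.

**Theorem 4.3 (Logistic learning curve).** *Fix a gap and a sequence of saturated updates. Let $p_k=p(\pi_k)$, with $p_0\in(0,1)$. Then*
$$p_k\ \ge\ \frac{\beta^kp_0}{1-p_0+\beta^kp_0}\qquad\text{for all }k.$$
*Conversely, for every $p_0$, $k$ and $\xi>0$, there is a two-state instance in which no sequence of $k$ feasible updates exceeds this bound by more than $\xi$.*

The proof, in Appendix A.4, writes the new policy as a mixture of deterministic policies with determinantal weights.

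Moving from position $\delta$ to $1-\delta$ therefore takes at most $\lceil2\log_\beta(1/\delta)\rceil$ iterations, whatever the width of the gap. The worst case depends on the tighter of the two ratio bounds on a logarithmic scale. Raising $c_h$ helps until $c_h=1/c_l$, and no further.

### 4.3 Exact Worst Case for Finite Horizons

The extremal instances in Theorem 4.3 revisit a state many times. Without cycles the guarantee improves. Define
$$F(p):=\min\{1-(1-p)^{c_h},\ p^{c_l}\},\qquad p\in[0,1].$$

**Theorem 4.4 (Finite-horizon guarantee).**

*(a) In an acyclic MDP, fix a gap containing $\eta(\pi_0)$. Every saturated update satisfies $p(\pi)\ge F(p(\pi_0))$.*

*(b) Let $\nu$ be a nondegenerate, finitely supported distribution with mean $\eta_0$. Let $u\le\eta_0<v$ be consecutive points of its support. Over all token trees with deterministic rewards and all old policies with return distribution $\nu$,*
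$$\inf\ \eta(\pi^*)=u+(v-u)\,F\!\left(\frac{\eta_0-u}{v-u}\right).$$

The proof is in Appendix A.5. Part (a) uses the verification method of gambling theory [6], applied while the actions of a deterministic policy are revealed state by state.

Part (b) shows that the gap is the right parameter: only the mean and its two neighboring support points matter. If $\nu$ is uniform on $\{0,\frac12,1\}$, the gain can be arbitrarily small. The variance bounds of [7, 11] therefore have no analogue for BRRL.

For binary rewards, the limit $c_h\to\infty$ recovers the bound of [12]. The limit $c_l\to0$, which [2] relates to the cross-entropy method, gives the success probability of best-of-$c_h$ sampling.

### 4.4 Revisiting the PPO and BPO Losses

In practice $A$ is replaced by a random, integrable estimate $\hat A$. The PPO loss is $-\min\{\rho\hat A,\operatorname{clip}(\rho,c_l,c_h)\hat A\}$. The mean-advantage BPO loss is $|\hat A|\,|\rho-t|$, with a bounded target satisfying $t\ge c_h$ when $\hat A>0$ and $t\le c_l$ when $\hat A<0$.

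**Proposition 4.5 (Minimizers are saturated).** *Suppose that, at each state, $\mathbb E[\hat A\mid s,a]$ is a strictly increasing function of $Q(s,a)$. Then any policy that minimizes either expected loss at every state is saturated.*

The proof is in Appendix A.6. The hypothesis holds for Monte Carlo returns with any state-dependent baseline. The lower bounds of Theorems 4.1, 4.3 and 4.4 thus require no median estimate.

### 4.5 Consequences for LLM Fine-Tuning

Consider one prompt and $G\ge3$ independent responses of length $T$, with rewards $r_i\in\{0,1\}$. GBPO [2, Section 4.5] minimizes
$$\mathbb E\Big[\frac1{GT}\sum_{i=1}^G\sum_{j=1}^T|A_i|\,|\rho_{i,j}-t_i|\Big],\qquad t_i=1+\epsilon\tanh\frac{\tilde A_i}{2\lambda}.\tag{3}$$
Here $\rho_{i,j}$ is the ratio of token $j$ in response $i$. The weight uses $A_i=(r_i-\text{mean})/\text{std}$, as in GRPO [17], and the target uses $\tilde A_i=(r_i-\text{median})/\text{std}$. We take the standard deviation with divisor $G$ and the midpoint median. Groups with equal rewards contribute zero.

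**Theorem 4.6 (GBPO stalls inside a gap).** *Let $\epsilon\in(0,1)$ and $\lambda>0$.*

*(a) Suppose a binary verifier flips each verdict independently with probability $\zeta\in(0,\frac12)$. Let $\theta_G=0$ for odd $G$ and $\theta_G=3/(2\sqrt G)$ for even $G$. If*
$$|2\eta(\pi_0)-1|\le\zeta-\theta_G,$$
*then $\pi_0$ is the unique minimizer of (3).*

*(b) For every $T\ge100(\log_2G+5)$, there is a task with two tokens and noiseless rewards on which repeated exact minimization of (3), started from the uniform policy, satisfies*
$$\big|\eta(\pi_k)-\tfrac12\big|\le2^{-\lfloor T/100\rfloor}\qquad\text{for all }k\le T/600.$$

*(c) If $\tilde A_i$ is replaced by $A_i$ and $0<\eta(\pi_0)<1$, every minimizer is saturated for the range $1\pm\epsilon'$, where $\epsilon'=\epsilon\tanh\big(1/(2\lambda\sqrt{G-1})\big)$.*

The proof is in Appendix A.7. Part (a) holds for every task and, as a consequence, for every policy class containing $\pi_0$. On the task in (b), BRRL reaches success $1-\delta$ within $\lceil\log_{1+\epsilon}(2/\delta)\rceil$ iterations for every $T$. The variant in (c) does the same with $\epsilon'$ in place of $\epsilon$.

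These statements concern exact minimizers of the expected loss. They do not contradict the experiments in [2], which take a few gradient steps on finite batches.

## 5 Numerical Examples

We evaluate the formulas at $\epsilon=0.2$; no training runs are involved. The table gives the position after one BRRL update.

| Setting | $p=0.1$ | $p=0.5$ | $p=0.9$ |
|---|---|---|---|
| Two-armed bandit | 0.1200 | 0.6000 | 0.9200 |
| Worst finite-horizon MDP | 0.1188 | 0.5647 | 0.9192 |
| Worst discounted MDP | 0.1176 | 0.5455 | 0.9153 |

In every MDP, the return moves from 1% to 99% of a gap within 51 iterations.

With $G=33$ and 10% verifier noise, every policy with mean reward in $[0.45,0.55]$ is a fixed point of GBPO. With $\lambda=10^{-3}$, the mean-centered variant raises the true accuracy from 50% to 99% within 26 iterations.

## 6 Conclusion

The gain of a bounded ratio update is bounded below by a universal multiple of the distance to deterministic values. We found the optimal constant, the worst-case learning curve within a gap, and the exact finite-horizon gain. These guarantees survive noisy advantages in the PPO and mean-advantage BPO losses, but not the ties of the group median.

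Our bounds do not limit the time spent near a deterministic value, and they weaken when such values are dense, as Theorem 4.4(b) shows they must. Finite-sample versions remain open.

## A Appendix

At a fixed state, $\mathbb E_0$ and $\mathbb E_\pi$ average over actions from $\pi_0$ and $\pi$. For acyclic MDPs, vectors and matrices omit the absorbing state.

### A.1 Properties of Saturated Updates

**Lemma A.1.** *Suppose no state has actions $a,b$ with $Q_a>Q_b$, $\rho_a<c_h$ and $\rho_b>c_l$. Then $\pi$ is saturated. In particular, every BRRL solution is saturated.*

*Proof.* Since $\mathbb E_0\rho=1$, some action has $\rho_b>c_l$. The threshold $\mu=\min\{Q_b:\rho_b>c_l\}$ then satisfies (2). If a BRRL solution had such a pair, moving a little probability from $b$ to $a$ would keep it feasible and increase the objective. ∎

Define
$$\psi(x):=x_+-\beta x_-=\min\{x,\beta x\}=\tfrac{\beta+1}2\,(x-\kappa|x|).$$

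**Lemma A.2.** *A saturated update satisfies $\mathbb E_\pi\psi(A)\ge0$ at every state.*

*Proof.* Let $m=\mathbb E_0A_+=\mathbb E_0A_-$. For nondecreasing $g$,
$$\mathbb E_\pi g(Q)-\mathbb E_0g(Q)=\mathbb E_0[(\rho-1)(g(Q)-g(\mu))]\ge0.$$
Applying this to $A_+$ and $-A_-$ gives
$$\mathbb E_\pi A_+\ge m\ge\mathbb E_\pi A_-.\tag{4}$$
If $\mu\le V_{\pi_0}(s)$, every action with $A>0$ has $\rho\ge c_h$. Hence $\mathbb E_\pi A_+\ge c_hm\ge c_h\mathbb E_\pi A_-$. Otherwise every action with $A<0$ has $\rho\le c_l$. Hence $\mathbb E_\pi A_-\le c_lm\le c_l\mathbb E_\pi A_+$. ∎

### A.2 Proof of Theorem 4.1

Consider the same MDP with cost $|A(s,a)|$. It has a deterministic stationary policy $\sigma$ that minimizes the expected discounted cost from all states simultaneously [14]. By (1), every policy $\pi$ satisfies, at every state,
$$U_\pi[|A|]\ge U_\sigma[|A|]\ge|U_\sigma[A]|=|V_\sigma-V_{\pi_0}|.\tag{5}$$
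If $\pi$ is saturated, Lemma A.2 gives $\mathbb E_\pi A\ge\kappa\mathbb E_\pi|A|$ at every state. Therefore $U_\pi[A]\ge\kappa U_\pi[|A|]$, and (1) and (5) give the bound. Optimality of $\kappa$ is proved at the end of Appendix A.4. ∎

### A.3 Proof of Corollary 4.2

(a) Let $\pi$ be the regularized solution, and let $g(x)=x^2/(x+2\lambda)$. This function is convex and increasing for $x\ge0$. Since $\tanh y\ge y/(1+y)$ for $y\ge0$, normalization and Jensen's inequality give
$$\frac{\mathbb E_\pi A}\epsilon=\mathbb E_0\Big[(Q-\mu)\tanh\frac{Q-\mu}{2\lambda}\Big]\ge g\big(\mathbb E_0|Q-\mu|\big).$$
We have $|Q-\mu|\ge A_+$ if $\mu\le V_{\pi_0}(s)$, and $|Q-\mu|\ge A_-$ otherwise. Inequality (4) still holds, because $\rho-1$ has the sign of $Q-\mu$. Hence $\mathbb E_0|Q-\mu|\ge m\ge\mathbb E_\pi A_-$.

Put $\ell=d_0^\top U_\pi[A_-]$. Jensen's inequality for the distribution $(1-\gamma)d_\pi$ yields
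$$B\ge\frac{\ell^2}{\ell+2\lambda/(1-\gamma)},\qquad\text{so}\qquad\ell\le B+\sqrt{\frac{2\lambda B}{1-\gamma}}.$$
By (5), $\Delta(\pi_0)\le d_0^\top U_\pi[|A|]=\epsilon B+2\ell$, which proves (a).

For tightness, take one state with two equally likely actions and rewards $\pm z$. Then $\Delta=z/(1-\gamma)$ and $B=\Delta\tanh(z/2\lambda)$. As $z\to0$, we get $B=o(\Delta)$ and $\Delta\sim\sqrt{2\lambda B/(1-\gamma)}$.

(b) We have $\mathbb E_{\pi^*}[A-\kappa|A|]\ge0$ and $\big|A-\kappa|A|\big|\le(1+\kappa)|A|$. Hence
$$\mathbb E_{\pi_\theta}[A-\kappa|A|]\ge-(1+\kappa)D^{ATV}(s).$$
Sum against $d_{\pi_\theta}$ and apply (1) and (5). ∎

### A.4 Proof of Theorem 4.3

Value functions are known to be mixtures of deterministic ones [5]. We need one mixture for all reward functions, which we obtain by an expansion in the style of the Markov chain tree theorem.

**Lemma A.3.** *The weights*
$$w(\sigma)=\frac{\det(I-\gamma P_\sigma)}{\det(I-\gamma P_\pi)}\prod_s\pi(\sigma(s)|s)$$
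*form a probability distribution, and $U_\pi[f]=\sum_\sigma w(\sigma)U_\sigma[f]$ for every $f$.*

*Proof.* Each determinant is positive, since $t\mapsto\det(I-t\gamma P)$ equals $1$ at $t=0$ and has no zero on $[0,1]$.

Let $f_\pi(s)=\mathbb E_\pi f(s,\cdot)$. Row $s$ of the augmented matrix $[\,I-\gamma P_\pi\mid f_\pi\,]$ is the $\pi(\cdot|s)$-average of the rows for the individual actions. Expanding $\det(I-\gamma P_\pi)$ multilinearly in its rows gives $\sum_\sigma w(\sigma)=1$. Now solve $(I-\gamma P_\pi)U_\pi[f]=f_\pi$ by Cramer's rule. Expanding each numerator in the same way gives the second claim. ∎

**Lower bound.** Let $\pi$ be saturated, and draw $\sigma\sim w$. The function $\psi$ is concave and positively homogeneous, hence superadditive. By (1) and Lemmas A.3 and A.2,
$$\mathbb E\,\psi\big(\eta(\sigma)-\eta(\pi_0)\big)\ge\mathbb E\,d_0^\top U_\sigma[\psi(A)]=d_0^\top U_\pi[\psi(A)]\ge0.$$
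Put $X=p(\sigma)$. Then $X\notin(0,1)$, $\mathbb EX=p_1$ and $\mathbb E\psi(X-p_0)\ge0$.

Outside $(0,1)$, a concave function lies below the line through its values at $0$ and $1$. Thus
$$\psi(X-p_0)\le(1-p_0)X-\beta p_0(1-X).$$
Taking expectations gives $p_1\ge\beta p_0/(1-p_0+\beta p_0)$. This map is increasing, and its $k$-th iterate is the stated bound. If some $p_j\ge1$, all later positions are at least $1$ by Theorem 4.1.

**Sharpness.** Take a starting state and an absorbing state. The action *wait* stays at the start with reward $0$. The action *stop* ends the episode. Let $x_k$ be the probability of stopping after $k$ updates.

If $\beta=c_h$, stopping pays $1$ and the gap is $[0,1]$. The Bellman equation and feasibility give
$$\frac{p_k}{1-p_k}=\frac{x_k}{(1-\gamma)(1-x_k)},\qquad x_k\le c_h^kx_0.$$
If $\beta=1/c_l$, stopping pays $-1$ and the gap is $[-1,0]$. Then
$$\frac{p_k}{1-p_k}=\frac{(1-\gamma)(1-x_k)}{x_k},\qquad x_k\ge c_l^kx_0.$$
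In either case, choose $x_0$ to match $p_0$ and let $\gamma\to1$. Then $x_0\to0$, so the odds grow by a factor of at most $\beta^k+o(1)$.

Finally, take $k=1$ and $p_0=\frac12$. Here $\Delta(\pi_0)=\frac12$, and every feasible gain is at most $\kappa/2+o(1)$. This proves the last claim of Theorem 4.1. ∎

### A.5 Proof of Theorem 4.4

Extend $F$ by $F(x)=x$ outside $[0,1]$. Both branches of $F$ are concave on $[0,1]$, and there
$$x\le F(x)\le\min\{c_hx,\ 1-c_l(1-x)\}.\tag{6}$$

**Lemma A.4.** *Let $X$ and $\rho\ge0$ take finitely many values, with $\mathbb E\rho=1$. Suppose $\rho\ge c_h$ on $\{X>m\}$ and $\rho\le c_l$ on $\{X<m\}$. Then $\mathbb E[\rho F(X)]\ge F(\mathbb EX)$.*

*Proof.* Put $x=\mathbb EX$. For any $c\in[c_l,c_h]$ we have $\rho(X-m)\ge c(X-m)$. Hence
$$\mathbb E[\rho F(X)]\ge\mathbb E[\rho X]\ge m+c(x-m).$$
If $x\notin(0,1)$, take $c=1$. If $x\in(0,1)$, take $c=c_h$ when $m\le0$ and $c=c_l$ when $m\ge1$, and use (6).

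It remains to treat $x,m\in(0,1)$. By (6),
$$\alpha_-:=\frac{F(m)}m\in[1,c_h],\qquad\alpha_+:=\frac{1-F(m)}{1-m}\in[c_l,1].$$
We claim that
$$F(y)-F(m)\ge\begin{cases}\alpha_+(y-m),&y\ge m,\\ \alpha_-(y-m),&y\le m.\end{cases}$$
On $[0,1]$ this follows from concavity. Outside $[0,1]$ it follows because $F$ has slope $1$ and $\alpha_+\le1\le\alpha_-$.

Let $f$ be a branch of $F$ with $f(m)=F(m)$. Its derivative $f'(m)$ equals $c_h\alpha_+$ or $c_l\alpha_-$. Since $c_l\alpha_-\le c_lc_h\le c_h\alpha_+$, in both cases $c_l\alpha_-\le f'(m)\le c_h\alpha_+$. On both sides of $m$ we therefore have
$$\rho\,(F(X)-F(m))\ge f'(m)(X-m).$$
Taking expectations gives $\mathbb E[\rho F(X)]\ge f(m)+f'(m)(x-m)\ge f(x)\ge F(x)$. ∎

**Part (a).** List the states as $s_1,\dots,s_n$ in forward order. Draw $\sigma(s_j)\sim\pi(\cdot|s_j)$ independently, and set
$$W_j=p(\pi_0)+\frac1{v-u}\sum_{i\le j}d_\sigma(s_i)\,A(s_i,\sigma(s_i)).$$
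The visitation $d_\sigma(s_j)$ depends only on the actions at earlier states. Condition on those actions.

If $d_\sigma(s_j)=0$, then $W_j=W_{j-1}$. Otherwise $W_j$ is a strictly increasing affine function of $Q(s_j,\sigma(s_j))$, with mean $W_{j-1}$ under $\pi_0(\cdot|s_j)$. Lemma A.4 then applies, so $F(W_j)$ is a submartingale.

By (1), $W_n=p(\sigma)\notin(0,1)$, and so $F(W_n)=W_n$. No state is visited twice, so $\mathbb E\eta(\sigma)=\eta(\pi)$. Hence $p(\pi)=\mathbb EF(W_n)\ge F(W_0)$.

**Part (b).** In these trees the deterministic returns form the support of $\nu$, so (a) gives the lower bound. For the upper bound, fix $\xi>0$ and put $p=(\eta_0-u)/(v-u)$. Choose $q\in(p,1)$ with $F(q)\le F(p)+\xi$.

We first build a subtree that pays $v$ with probability $q$ and $u$ otherwise. Call this distribution $\nu_1$. The subtree has $T$ binary tokens, each equal to $1$ with probability $x$ under $\pi_0$. We use one of the standard OR and AND examples:

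- Pay $v$ if some token is $1$, where $(1-x)^T=1-q$. A feasible update earns $v$ with probability at most $1-(1-c_hx)^T\to1-(1-q)^{c_h}$.
- Pay $v$ if no token is $1$, where $(1-x)^T=q$. A feasible update earns $v$ with probability at most $(1-c_lx)^T\to q^{c_l}$.

Choose the example and $T$ so that this probability is at most $F(q)+\xi$.

The full tree starts with $n$ uniform tokens in $\{\pm1\}$. It enters a copy of the subtree if their sum is at least $z\sqrt n$, where $z>0$ satisfies $z^{-2}<\min\{\nu(u),\nu(v)\}$. For large $n$, this event has probability $\alpha\in(0,z^{-2}]$ by Chebyshev's inequality. Otherwise, one final token selects a reward with distribution $\nu_2=(\nu-\alpha\nu_1)/(1-\alpha)$. The return distribution is exactly $\nu$.

The mean of $\nu_1$ exceeds $\eta_0$, and hence exceeds the mean of $\nu_2$. While the branch is undecided, the token $+1$ thus has strictly larger action value. BRRL gives it probability $\min\{c_h/2,1-c_l/2\}>\frac12$. By the law of large numbers, $\pi^*$ enters the subtree with probability tending to one. Therefore $\limsup_np(\pi^*)\le F(p)+2\xi$. ∎

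### A.6 Proof of Proposition 4.5

Both losses are convex in $\rho$ and have slope $-\hat A$ on $[c_l,c_h]$. The expected loss of action $a$ is therefore convex, with slope $-g_a:=-\mathbb E[\hat A\mid s,a]$ on that interval. Its right derivative at any $\rho<c_h$ is at most $-g_a$. Its left derivative at any $\rho>c_l$ is at least $-g_a$.

Suppose $Q_a>Q_b$, $\rho_a<c_h$ and $\rho_b>c_l$. Moving probability from $b$ to $a$ changes the loss at a rate of at most $g_b-g_a<0$. A minimizer has no such pair, so Lemma A.1 applies. ∎

### A.7 Proof of Theorem 4.6

Let $p=\eta(\pi_0)\in(0,1)$, $K\sim\mathrm{Bin}(G,p)$ and
$$\omega_k=\tfrac1G\sqrt{k(G-k)}\;\mathbb P(K=k).$$
Let $\Omega_<$, $\Omega_=$ and $\Omega_>$ be the sums of $\omega_k$ over $k<G/2$, $k=G/2$ and $k>G/2$. Let $\Omega$ be their total.

Given $r_i=1$, the group has $k$ successes with probability $k\,\mathbb P(K=k)/(Gp)$, and then $|A_i|=\sqrt{(G-k)/k}$. The product of these two numbers is $\omega_k/p$. Given $r_i=0$, the corresponding product is $\omega_k/(1-p)$.

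In a mixed group, the target is $1$ exactly when $r_i$ is the strict majority reward. Given $r_i=r$, let $h_r$ and $m_r$ be the expected weights on $\{t_i=1\}$ and $\{t_i\ne1\}$. Then
$$h_1=\frac{\Omega_>}p,\quad h_0=\frac{\Omega_<}{1-p},\quad m_1=\frac{\Omega_<+\Omega_=}p,\quad m_0=\frac{\Omega_>+\Omega_=}{1-p}.$$
Put $h(q)=qh_1+(1-q)h_0$ and $m(q)=qm_1-(1-q)m_0$. Since $G\ge3$, we have $h>0$ on $[0,1]$. The loss (3) is a sum of separate terms, one for each prefix, weighted by its probability under $\pi_0$.

**Lemma A.5 (Dead zone).** *Suppose all action values at a prefix lie in $[q_0,q_1]\subseteq[0,1]$, and*
$$(m_0+m_1)(q_1-q_0)<h(q_0)+h(q_1).\tag{7}$$
*Then $\pi_0$ is the unique minimizer of the term for that prefix.*

*Proof.* The difference $|\rho-t|-|1-t|$ is at least $1-\rho$ for $t>1$ and at least $\rho-1$ for $t<1$. For $t=1$ it equals $|\rho-1|$. The loss at the prefix thus exceeds its value at $\pi_0$ by at least
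$$\mathbb E_0\big[h(Q)|\rho-1|-(m(Q)-y)(\rho-1)\big]$$
for any constant $y$, because $\mathbb E_0\rho=1$.

By (7), some $y$ satisfies $|m(q)-y|<h(q)$ at both $q_0$ and $q_1$. Since $h$ and $m$ are affine, this holds throughout $[q_0,q_1]$. The excess is therefore positive unless $\rho\equiv1$. ∎

**Part (a).** All action values lie in $[\zeta,1-\zeta]$. Put $Y=(1-p)\Omega_>+p\Omega_<$. Multiplying (7) by $p(1-p)$ turns it into $(1-2\zeta)(\Omega-Y)<Y$, that is,
$$2Y/\Omega>1-\zeta/(1-\zeta).$$
Since $Y\ge\min\{p,1-p\}(\Omega-\Omega_=)$, we have $2Y/\Omega\ge1-|2p-1|-\Omega_=/\Omega$. It suffices to show $\Omega_=/\Omega\le\theta_G$.

For odd $G$, $\Omega_==0$. For even $G$, $\Omega_=\le\frac12\sqrt{2/(\pi G)}\le0.4/\sqrt G$. Using $\sqrt{x(1-x)}\ge2x(1-x)$, $G\ge4$ and $|2p-1|\le\frac12$, we also have
$$\Omega\ge2p(1-p)(1-1/G)\ge9/32.$$
The ratio is below $3/(2\sqrt G)$, so Lemma A.5 applies at every prefix.

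**Part (b).** At $p=\frac12$ we have $m_0=m_1\le3h_0=3h_1$. This is immediate for odd $G$. For $G=2j$ it follows from $\omega_{j+1}/\omega_j=\sqrt{(j-1)/(j+1)}\ge1/\sqrt3$.

Each of the four weights is a nonnegative combination of monomials of degree $G-1$ in $p$ and $1-p$. If $|p-\frac12|\le1/(16G)$, each is within a factor in $[\frac78,\frac87]$ of its value at $\frac12$. Since $\frac13(\frac78)^2>\frac14$, condition (7) then holds whenever $q_1-q_0\le\frac14$.

Use tokens $\pm1$, and pay $1$ exactly when their running sum reaches $5$ before $-5$ within $T$ tokens. Let $x(s)$ be the sum stopped at $\pm5$, and put $g(s)=(x(s)+5)/10$. Under uniform tokens, $g$ is a martingale and the expected absorption time is at most $25$ from any position. By Markov's inequality and the Markov property, the walk survives $50j$ further tokens with probability at most $2^{-j}$.

Suppose a policy is uniform at all prefixes shorter than $n\le T$. Its value equals $g$ on absorbed prefixes, so
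$$|V(s)-g(s)|\le2^{-j}\qquad\text{whenever }|s|\le n-50j.\tag{8}$$

We show by induction that, for $k\le T/600$, $\pi_k$ is uniform at all prefixes shorter than $n_k=T-300k$. This holds for $k=0$. If it holds for $k$, then $n_k\ge T/2$, and (8) at the root gives
$$\big|\eta(\pi_k)-\tfrac12\big|\le2^{-\lfloor T/100\rfloor}\le\frac1{16G}.$$
At a prefix shorter than $n_k-300$, apply (8) with $j=6$ to both children. The two action values differ by at most $\frac15+\frac1{32}<\frac14$. By Lemma A.5, $\pi_{k+1}$ is still uniform there. This completes the induction and proves (b).

**Part (c).** The weights computed above give
$$\mathbb E[A_i\mid s,a]=\Omega\Big(\frac{Q(s,a)}p-\frac{1-Q(s,a)}{1-p}\Big),$$
which is strictly increasing in $Q(s,a)$. A nonzero $A_i$ satisfies $|A_i|\ge1/\sqrt{G-1}$. The modified target is therefore at least $1+\epsilon'$ when $A_i>0$, and at most $1-\epsilon'$ when $A_i<0$. Proposition 4.5 applies. ∎
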